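# Side-Observations on Networks: The Exact Regret Constant for Arbitrary Rewards and Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the stochastic bandit model of Buccapatnam, Liu, Eryilmaz and Shroff, in which a bipartite network links actions to independent base-arms and each reward is a known bounded function of these base-arms. Their policies work for all distributions, but their upper and lower bounds do not meet. We determine the best possible coefficient of $\log T$ for every network, every reward function and all base-arm distributions. 1) We prove a lower bound $c^\sharp\log T$ for policies whose guarantees depend on the distributions only through the gaps. 2) We give one anytime policy of this kind that attains $c^\sharp$ on every instance. 3) We show that $c^\sharp$ is the Graves–Lai constant for additive rewards, monotone rewards and several other classes, but not in general. On every social network there are rewards for which the Graves–Lai constant is zero while $c^\sharp$ is proportional to the fractional hitting set number.

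## 1 Introduction

In a multi-armed bandit problem, a policy repeatedly chooses among actions with unknown reward distributions. Its regret is the expected reward lost by not always choosing the best action. Good policies have regret of order $\log T$ after $T$ steps, and the coefficient of $\log T$ measures the cost of the exploration they need.

Side-observations lower this cost. Buccapatnam et al. (2017) describe them by a bipartite network between actions and independent base-arms. An action reveals its neighboring base-arms and pays a known function of some of them. They give two policies with regret $O(\gamma^*\log T)$ for fixed gaps, where $\gamma^*$ is the fractional hitting set number of the network. These guarantees hold for arbitrary distributions and arbitrary bounded rewards. Their lower bound is parametric, and it changes one base-arm at a time.

The generality of the upper bound matters in applications. In routing, a packet may earn a reward only if the sum of its link delays meets a deadline. The value of a path then depends on the whole distribution of each delay. In advertising, a user may accept an offer only if it has every feature that she requires. The base-arms are then sets rather than numbers.

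We determine how far the regret can be lowered without giving up this generality. The results are the following.

- We derive a lower bound $c^\sharp\log T$. The constant is the value of a covering program on the network, whose constraints are limits of Kullback–Leibler indices of *empirical* distributions.
- We propose the UCB-EL policy, whose regret is $c^\sharp\log T+o(\log T)$ on every instance. It needs no densities, no continuity, no unique optimal action and no knowledge of the horizon or the gaps. It rests on a finite-sample empirical likelihood inequality for arbitrary bounded functions of independent variables.
- We show that $c^\sharp$ equals the Graves–Lai constant for the usual reward functions, including those of routing. In the advertising example, the Graves–Lai constant and the lower bound of Buccapatnam et al. both vanish while $c^\sharp=\gamma^*/(2\log 2)$. The hitting set bound therefore cannot be improved there by more than an absolute factor.

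## 2 Related Work

Lai and Robbins (1985) found the optimal coefficient for classical parametric bandits, and Graves and Lai (1997) extended it to structured problems. For arbitrary distributions on $[0,1]$ and no side-observations, Honda and Takemura (2010) attained the optimal coefficient. Cappé et al. (2013) and Garivier et al. (2022) developed upper confidence bounds for that setting from empirical likelihood. Our index extends theirs to functions of several base-arms.

Mannor and Shamir (2011) introduced side-observations on graphs, and Caron et al. (2012) studied the stochastic case. Wu et al. (2015), Atsidakou et al. (2022) and Marinov et al. (2022) match the Gaussian linear programming bound up to constant factors. In these works each reward is a single base-arm. Chen et al. (2016) allow arbitrary distributions and monotone rewards of several base-arms. They obtain logarithmic regret but not the optimal coefficient.

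Combes et al. (2017), Dong and Ma (2022) and Wagenmaker and Foster (2023) attain the Graves–Lai constant in general classes. We borrow from this line of work the idea of exploring according to an estimated program. Their results need a unique optimal action, together with a parametric model or conditions on densities and covering numbers. Proposition 7 shows that their conclusion is false in the model considered here.

Closest to our work, Ram and Ramdas (2026) showed that the smallest Kullback–Leibler divergence can be the wrong constant in sequential testing, because mixtures of alternatives can be harder to reject than any single one. Degenne and Serré (2026) extended this to bandit identification. They express the correct constant through optimal e-variables on long blocks, and attain it with one algorithm on dominated models. The same mechanism drives our lower bound. In contrast to these works, we treat regret, obtain the constant from empirical distributions, and attain it with one policy on a class that need not be dominated.

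## 3 Problem Formulation

There are base-arms $\mathcal N=\{1,\dots,N\}$ and actions $\mathcal K=\{1,\dots,K\}$. Base-arm $i$ takes values in a standard Borel space $\mathcal X_i$. An *instance* is any tuple $P=(P_1,\dots,P_N)$ of distributions on these spaces. Outcomes are independent across base-arms and time.

**Side-observation model:** Action $j$ reveals the base-arms in $V_j$. It pays $f_j((X_i)_{i\in\mathcal K_j})$, where $\emptyset\ne\mathcal K_j\subseteq V_j$ and $f_j$ is a known Borel function into $[0,1]$. Put $\lambda=\max_j|\mathcal K_j|$. Each set $S_i=\{j:i\in V_j\}$ is nonempty, and we write $(Aw)_i=\sum_{j\in S_i}w_j$. A hitting set is a set of actions that meets every $S_i$. The fractional hitting set number is
$$\gamma^*=\min\Big\{\sum_j z_j:\ Az\ge\mathbf 1,\ z\ge0\Big\},$$
and $z^*$ denotes a minimizer.

As usual, we draw an i.i.d. sequence for each base-arm in advance and reveal its terms in order. For a vector $n$ of positive integers, $\hat P_n$ is the instance whose $i$th component is the empirical distribution of the first $n_i$ terms. We write $\hat P_k$ when all $n_i$ equal $k$.

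**Objective:** Let $\mu_j(P)$ be the mean reward of action $j$, let $\mu^*=\max_j\mu_j$, and let $\Delta_j=\mu^*-\mu_j$. The optimal actions form the set $\mathcal O$ and the others form $\mathcal U$. If $T_j(T)$ counts the plays of $j$ up to time $T$, the regret is
$$R_P(T)=\sum_j\Delta_j\,\mathbb E_P[T_j(T)].$$

**Gap-uniform policies:** A policy is *uniformly good* if $R_P(T)=o(T^b)$ for each $P$ and each $b>0$. We call it *gap-uniform* if, for all $d,b>0$,
$$\sup\{\mathbb E_Q[T_j(T)]:\ Q,j\text{ with }\Delta_j(Q)\ge d\}=o(T^b).\tag{1}$$
For example, UCB1 satisfies $\mathbb E[T_j(T)]\le 8\Delta_j^{-2}\log T+5$ (Auer et al., 2002), so it is gap-uniform.

Policies may be randomized and universally measurable. The suprema and infima below are taken of Borel functions over sections of Borel sets, so they are universally measurable.

## 4 Regret Lower Bound for Arbitrary Distributions

Let $D$ denote Kullback–Leibler divergence. For $m\in[0,\infty]^N$, with $0\cdot\infty=0$, define the index
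$$U_j(P,m)=\sup\Big\{\mu_j(Q):\ \sum_i m_iD(P_i\|Q_i)\le1\Big\}.$$
It depends only on the coordinates in $\mathcal K_j$. Informally, it is the largest mean that remains plausible after $m_i\log T$ observations of each base-arm $i$.

A policy can only evaluate this index at empirical distributions. The next proposition shows that these values always converge, although the limit need not be $U_j(P,m)$.

**Proposition 1.** *For every $P$ and $j$, the limit*
$$U_j^\sharp(P,m)=\lim_{k\to\infty}\mathbb E_P\big[U_j(\hat P_k,m)\big]$$
*exists and is at least $U_j(P,m)$. Moreover:*

*(a) $\sup_m|U_j(\hat P_k,m)-U_j^\sharp(P,m)|\to0$ in probability.*

*(b) For each $\epsilon>0$ there are $c,C>0$ such that, for all $n$,*
$$\mathbb P\Big[\sup_m\big(U_j(\hat P_n,m)-U_j^\sharp(P,m)\big)>\epsilon\Big]\le C\exp\big(-c\min_{i\in\mathcal K_j} n_i\big).$$

*(c) $U_j^\sharp(P,\cdot)$ is continuous, nonincreasing, quasi-convex on finite vectors, and at most $\mu_j+(2\min_{i\in\mathcal K_j}m_i)^{-1/2}$.*

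*(d) If $j\in\mathcal U$ and $U_j^\sharp(P,m)\le\mu^*$, then $U_j^\sharp(P,m+\eta\mathbf 1)<\mu^*$ for all $\eta>0$.*

*Proof (Sketch).* Passing from an instance to a large sample lowers the expected index by at most $o(1)$, uniformly over instances. We apply this fact to an instance that is itself empirical. The full proof is in Appendix A. ∎

Our constant is the value of the following program:
$$c^\sharp(P)=\min\Big\{\sum_{j\in\mathcal U}\Delta_jw_j:\ w\in[0,\infty]^K,\ \ U_j^\sharp(P,Aw)\le\mu^*\ \ \forall j\in\mathcal U\Big\}.\tag{2}$$
By part (c), the minimum is finite and attained. Optimal actions cost nothing and may receive infinite weight.

Replacing $U^\sharp_j$ by $U_j$ in (2) gives the Graves–Lai constant $c^{\rm GL}(P)$, which bounds $\liminf R_P(T)/\log T$ from below for every uniformly good policy. Restricting further to alternatives that change a single base-arm gives the linear program of Buccapatnam et al., with value $c_\mu$. Thus
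$$c_\mu\le c^{\rm GL}\le c^\sharp.$$

**Proposition 2.** *Every gap-uniform policy satisfies, on every instance,*
$$\liminf_{T\to\infty}\frac{R_P(T)}{\log T}\ge c^\sharp(P).$$
*If the means $\mu_j(P)$ are distinct, condition (1) can be weakened. It then suffices that, for all $d,b>0$, the regret is $o(T^b)$ uniformly over instances with a unique optimal action and smallest positive gap at least $d$.*

*Proof (Sketch).* Up to time $T$, a policy behaves in almost the same way on $P$ and on a much larger sample from $P$. We carry out the change of measure at that sample. The full proof is in Appendix B. ∎

The weaker condition covers guarantees like that of UCB-LP, whose constants involve the smallest gap.

## 5 UCB-EL policy

Our policy combines planned exploration, as in $\epsilon_t$-greedy-LP, with an upper confidence bound based on empirical likelihood (EL). The following inequality justifies the confidence bound. Its right side depends on neither the reward function nor the distributions.

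**Proposition 3.** *For every $P$, $j$, $n$ and $x>0$,*
$$\mathbb P\big[U_j(\hat P_n,n/x)<\mu_j(P)\big]\le e^{-x}\prod_{i\in\mathcal K_j}(n_i+1).$$

*Proof (Sketch).* We replace the true distributions one at a time by reweighted empirical ones, keeping the mean reward above a fixed level. By independence, each replacement is a one-sample problem. The full proof is in Appendix C. ∎

For $n=(n_i)_{i\in\mathcal K_j}$, define
$$\beta_r(n)=r+2\log r+3\sum_{i\in\mathcal K_j}\log(n_i+1).$$

**Algorithm 1: UCB-EL.** For epochs $r=1,2,\dots$, set $k_r=\lceil\sqrt r\rceil$ and $W_r=\lceil\log(r+1)\rceil$, and do the following.

1. **Pilot.** Play each action of a fixed hitting set until its total number of pilot plays is $k_r$. Let $\hat P=\hat P_{k_r}$.
2. **Planning.** Let $w^{(r)}$ minimize $\sum_j\Delta_j(\hat P)w_j$ over $w\in\{0,1/W_r,2/W_r,\dots,W_r\}^K$, subject to
$$U_j(\hat P,Aw)\le\mu^*(\hat P)+W_r^{-1/2}\quad\text{for all }j\in\mathcal K.$$
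3. **Exploration.** Play each action $j$ until its total number of exploration plays is $\lceil\sum_{s\le r}w_j^{(s)}\rceil$.
4. **Exploitation.** For $\lceil e^r\rceil$ steps, play an action that maximizes
$$B_j=\min_n U_j\big(\hat P_n,\,n/\beta_r(n)\big).$$
Here each $n_i$, $i\in\mathcal K_j$, ranges from 1 to the current number of observations of base-arm $i$.

By Pinsker's inequality, $w=W_r\mathbf 1$ is always feasible in the planning step.

**Proposition 4.** *There is an absolute constant $C$ such that UCB-EL satisfies, for all instances, all $j\in\mathcal U$ and all $T\ge16$,*
$$\mathbb E[T_j(T)]\le C\Big(\frac{\lambda\log T}{\Delta_j^2}+\log T\log\log T\Big).\tag{3}$$
*Moreover, $\limsup_{T\to\infty} R_P(T)/\log T\le c^\sharp(P)$ on every instance.*

*Proof (Sketch).* Proposition 3 gives (3). Each late plan costs at most about $c^\sharp$. The plans need not converge, but quasi-convexity makes their average nearly feasible for (2). A further $o(\log T)$ plays of a suboptimal action then push its index below $\mu^*$. The full proof is in Appendix D. ∎

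Since (3) implies (1), Propositions 2 and 4 give our main result.

**Corollary 5.** *UCB-EL is gap-uniform and satisfies $R_P(T)/\log T\to c^\sharp(P)$ on every instance. No gap-uniform policy has a smaller lower limit on any instance.*

**Remark.** Let $\Delta_{\min}=\min_{j\in\mathcal U}\Delta_j$. By Proposition 1(c), $z^*/(2\Delta_{\min}^2)$ is feasible for (2), so
$$c^\sharp\le\frac1{2\Delta_{\min}^2}\sum_j\Delta_jz_j^*.$$
This is at most one eighth of the coefficient proved for $\epsilon_t$-greedy-LP, for any admissible choice of its parameters.

## 6 Comparison with the Graves–Lai Bound

### 6.1 Rewards for Which the Constants Agree

An *$i$-section* of $f_j$ is a function on $\mathcal X_i$ obtained by fixing the other arguments. Write $\operatorname{osc}_Bg=\sup_Bg-\inf_Bg$.

**Assumption 1 (Small oscillation).** For every $j$, $i\in\mathcal K_j$ and $\epsilon>0$, there is a finite Borel partition $\Pi$ of $\mathcal X_i$ such that $\sum_{B\in\Pi}P_i(B)\operatorname{osc}_Bg\le\epsilon$ for all $i$-sections $g$ of $f_j$.

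**Proposition 6.** *Under Assumption 1, $c^\sharp(P)=c^{\rm GL}(P)$. The assumption holds for every $P$ if each $f_j$ is of one of the following kinds:*

1. *a sum of bounded functions of single base-arms;*
2. *a function of real base-arms that is monotone in each of them;*
3. *a continuous function on a product of compact metric spaces;*
4. *any function on a product of countable spaces.*

*Proof (Sketch).* We average the weights of an empirical alternative over the cells of the partition. The full proof is in Appendix E. ∎

UCB-EL therefore attains the Graves–Lai constant for routing with total-delay, bottleneck or deadline rewards, and for all the rewards of Chen et al. (2016). In these cases it is optimal among all uniformly good policies.

### 6.2 A Separation on Every Social Network

Take any network with $\mathcal K=\mathcal N=\{1,\dots,N\}$ and $j\in V_j$ for all $j$. Add a base-arm $0$ that every action observes. Add an action $0$ that observes only this base-arm and always pays $1/2$. These additions do not change $\gamma^*$.

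The outcome $X_0\subseteq\mathbb N$ is the set of features of the current offer. For $j\ge1$, the outcome $X_j$ is an *infinite* subset of $\mathbb N$, the features required by user $j$. The reward is
$$f_j=\mathbb 1\{X_j\subseteq X_0\}.$$

For a set $H\subseteq\mathbb N$ with infinite complement, define the instance $P^H$ as follows. Each $X_j$ with $j\ge1$ equals $\mathbb N$. The set $X_0$ contains $H$, and contains each other integer independently with probability $1/2$. Action $0$ is then optimal, and every other action has gap $1/2$.

**Proposition 7.** *For every finite $H$,*
$$c_\mu=c^{\rm GL}(P^H)=0,\qquad c^\sharp(P^H)=\frac{\gamma^*}{2\log2}.$$
*Moreover, every uniformly good policy, gap-uniform or not, satisfies*
$$\sup_{H\text{ finite}}\ \liminf_{T\to\infty}\frac{R_{P^H}(T)}{\log T}\ge\frac{\gamma^*}{2\log 2}.$$

*Proof (Sketch).* Any fixed infinite requirement is met with probability zero, so no user could ever accept. However, finitely many offers always share infinitely many features, so the policy can never confirm this. The full proof is in Appendix F. ∎

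**Remark.** The constants can also differ for smooth rewards. Let $X_0$ be uniform on $[0,1]$, let $\mathcal X_j=\{1,2,\dots\}$ with $X_j=1$ surely, and take $f_j=\cos^2(\pi X_jX_0)$ and $f_0=3/4$. For $m_0=\infty$ we have $U_j=1/2$. By Dirichlet's simultaneous approximation theorem, some value of $X_j$ makes $f_j$ arbitrarily close to 1 on any given finite sample of $X_0$. Hence $U_j^\sharp=1-\frac12e^{-1/m_j}$, which gives $c^{\rm GL}=0$ and $c^\sharp=\gamma^*/(4\log2)$.

## 7 Summary

We found the optimal logarithmic regret of gap-uniform policies in the bipartite side-observation model, with no restriction on the distributions or on the bounded reward functions. One policy attains it on all instances. The constant is that of Graves and Lai for the usual rewards, and it can be of the order of the fractional hitting set number when theirs is zero.

Two questions remain. We give no rate for the $o(\log T)$ term. We also make no claim of computational efficiency, since evaluating the index is a nonconvex problem in general.

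---

The proofs below use Lemmas 8, 9 and 10 of Appendix G. When one action is fixed, we drop its subscript and number its base-arms $1,\dots,\ell$. We call $Q$ *feasible for $(P,m)$* if $\sum_im_iD(P_i\|Q_i)\le1$. We use four standard facts.

- **(F1)** $|\mu(Q)-\mu(Q')|$ is at most $\sum_i{\rm TV}(Q_i,Q_i')$. By Pinsker's inequality it is also at most $(\frac12\sum_iD(Q_i\|Q_i'))^{1/2}$.
- **(F2)** If $Q_i\ge hP_i$ as measures and $h>0$, then $D(P_i\|Q_i)\le-\int\log h\,dP_i$.
- **(F3)** McDiarmid's inequality: a function of independent variables with bounded differences $c_s$ exceeds its mean by $\epsilon$ or more with probability at most $\exp(-2\epsilon^2/\sum_s c_s^2)$.
- **(F4)** The Bretagnolle–Huber inequality: $\mathbb P[F^c]+\mathbb Q[F]\ge\frac12e^{-D(\mathbb P\|\mathbb Q)}$ for every event $F$.

## Appendix A. Proof of Proposition 1

Fix $m$ and write $u_k(P)=\mathbb E_P[U(\hat P_k,m)]$. We first show that
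$$\limsup_{k\to\infty}\ \sup_P\big(U(P,m)-u_k(P)\big)\le0.\tag{4}$$
By Lemma 8(b), we may assume for this purpose that $m$ is finite.

Fix $\delta\in(0,1)$ and a $Q$ feasible for $(P,m)$. Take $h_i,\nu_i,\tilde Q_i$ from Lemma 9. With $\hat P=\hat P_k$, let $Z_i$ be the total mass of $\kappa_i=h_i\hat P_i+\nu_i$, and put $Q_i'=\kappa_i/Z_i$. By (F2),
$$D(\hat P_i\|Q_i')\le\log Z_i-\int\log h_i\,d\hat P_i.$$

The variables $Z_i$, $\int\log h_i\,d\hat P_i$ and $\int f\,d(\kappa_1\otimes\dots\otimes\kappa_\ell)$ have means $1$, $\int\log h_i\,dP_i$ and $\mu(\tilde Q)$, respectively. Changing one observation changes each of them by $O(1/k)$, with a constant that depends only on $m$, $\delta$ and $\ell$. By (F3), their deviations from their means tend to zero in probability, uniformly in $P$ and $Q$.

Hence, with probability tending to one uniformly, $Q'$ is feasible for $(\hat P,m)$ and $\mu(Q')\ge\mu(Q)-(\ell+1)\delta$. This proves (4).

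Now fix $P$ and let $u=\liminf_ku_k(P)$. By (4), $u\ge U(P,m)$. Given $\epsilon>0$, choose $k$ so that $u_k(P)\le u+\epsilon$ and the supremum in (4) is at most $\epsilon$. Applying the latter bound to the instance $\hat P_n$ gives
$$U(\hat P_n,m)\le u_k(\hat P_n)+\epsilon.$$
By Lemma 10, the right side is at most $u+3\epsilon$, except with probability $Ce^{-c\min_in_i}$.

It follows that $\mathbb E(U(\hat P_k,m)-u)^+\to0$ as $k\to\infty$. Hence $u_k(P)\to u$, and $U(\hat P_k,m)\to u$ in $L^1$. By Lemma 8(b), a finite net in the compact space $[0,\infty]^\ell$ makes the tail bound and the convergence uniform in $m$. This proves (a) and (b).

Since also $\mu(\hat P_k)\to\mu(P)$ in probability, Lemma 8(a,b) passes to the limit and gives (c).

For (d), suppose that $U^\sharp(P,m+\eta\mathbf 1)\ge\mu^*$. With probability tending to one, Lemma 8(c) applies to $\hat P_k$ with $\Delta=\Delta_j/2$. In the limit it gives $U^\sharp(P,m)\ge\mu^*+\epsilon$ for some $\epsilon>0$, a contradiction. ∎

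## Appendix B. Proof of Proposition 2

Replacing a distribution by a large sample from it is a familiar device in distribution-free inference; see, for example, Barber (2020).

We may assume that the lower limit is finite. Choose a sequence of horizons that attains it and along which $\mathbb E_P[T_a(T)]/\log T\to w_a<\infty$ for all $a\in\mathcal U$. Put $w_a=\infty$ for $a\in\mathcal O$, and let $m=Aw$. It suffices to show that $w$ is feasible for (2).

Suppose instead that $U_j^\sharp(P,m)>\mu^*+3d$ for some $j\in\mathcal U$ and $d>0$. By continuity, the same holds at $m'=(1+\delta)(m+\delta\mathbf 1)$ for some $\delta>0$.

Fix a horizon $T$ in the sequence. The map $P\mapsto\mathbb E_P[T_a(T)]/T$ has the form treated in Lemma 10. By that lemma and Proposition 1(a), for large $k$ some realization $P'$ of $\hat P_k$ satisfies, for all $a$,
$$U_j(P',m')>\mu^*+3d,\qquad\mu_a(P')\le\mu^*+d,\qquad\mathbb E_{P'}[T_a(T)]\le\mathbb E_P[T_a(T)]+1.$$
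Choose $Q$ feasible for $(P',m')$ with $\mu_j(Q)>\mu^*+3d$.

If an action in $\mathcal O$ observes base-arm $i$, then $m_i'=\infty$ and so $Q_i=P_i'$. Therefore $\Delta_a(Q)\ge d$ for every $a\in\mathcal O$. Under $P'$, any other base-arm $i$ is observed at most $(m_i+\delta)\log T$ times in expectation, once $T$ is large. By the chain rule, the laws of the histories up to time $T$ satisfy
$$D(\mathbb P_{P'}\|\mathbb P_Q)\le\frac{\log T}{1+\delta}.$$

Let $F$ be the event that actions in $\mathcal O$ are played at least $T/2$ times in total. Markov's inequality gives $\mathbb P_{P'}[F^c]=O(T^{-1}\log T)$. Although $Q$ varies with $T$, condition (1) gives $\mathbb P_Q[F]=o(T^{b-1})$ for every $b>0$. By (F4), the sum of these probabilities is at least $\frac12T^{-1/(1+\delta)}$. This is a contradiction.

For the second statement, we also require the means under $P'$ to differ pairwise by at least some $\xi>0$ that depends only on $P$. Let $Q_i^t=(1-t)Q_i+tP_i'$. For $0\le t\le d/N$, this instance is feasible for $(P',m')$ by convexity, and $\mu_j(Q^t)>\mu^*+2d$ by (F1).

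For $a\ne a'$, the difference $\mu_a(Q^t)-\mu_{a'}(Q^t)$ is a polynomial in $t$ of degree at most $N$. Its absolute value at $t=1$ is at least $\xi$. Fix $NK^2+1$ distinct points in $[0,d/N]$. By Lagrange interpolation, there is a $d'>0$, independent of $T$, such that no difference has absolute value below $d'$ at $N+1$ of these points.

At one of the points, all the means are therefore $d'$ apart. We use that $Q^t$ in place of $Q$. Then $\mathbb P_{Q^t}[F]\le2R_{Q^t}(T)/(dT)=o(T^{b-1})$, and the same contradiction follows. ∎

## Appendix C. Proof of Proposition 3

For $u<\mu(P)$, let
$$Z=\inf\Big\{\sum_in_iD(\hat P_i\|Q_i):\ \mu(Q)>u\Big\},\qquad\hat P=\hat P_n.$$
We prove by induction on $\ell$ that
$$\mathbb E[e^Z]\le\prod_i(n_i+1).\tag{5}$$
Since $U(\hat P_n,n/x)\le u$ implies $Z\ge x$, the proposition follows from Markov's inequality on letting $u\uparrow\mu(P)$.

**One base-arm.** This case is known. It combines the duality of Honda and Takemura (2010) with the mixture bound of Cover (1991); see also Orabona and Jun (2024). We include the argument.

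Choose $u<v<\mu(P)$, and put $y=(\sup f-f)/(\sup f-v)$. Then $y\ge0$, $\inf y=0$ and $\int y\,dP<1$. Let $y_1,\dots,y_n$ be the observed values of $y$, and define
$$G(b)=\prod_{s=1}^n(1-b+by_s),\qquad 0\le b\le1.$$
We have $\mathbb E[G(b)]\le1$. Also, $G$ is a nonnegative combination of the polynomials $\binom nkb^k(1-b)^{n-k}$, each of which is at most 1 and has integral $1/(n+1)$. Thus $\max G\le(n+1)\int_0^1G$, and so $\mathbb E[\max G]\le n+1$.

Let $b$ maximize $G$, and put $a_s=1-b+by_s$. These numbers are positive because $G(b)\ge G(0)=1$. The derivatives of $\log G$ from $b$ toward $0$ and toward $1$ are nonpositive, which gives
$$\frac1n\sum_s\frac1{a_s}\le1,\qquad\frac1n\sum_s\frac{y_s}{a_s}\le1.$$
Let $Q$ put mass $1/(na_s)$ on the $s$th observation, and the remaining mass on a point where $y\le\delta$. Then $\int y\,dQ\le1+\delta$, so $\mu(Q)>u$ for small $\delta$. By (F2), $nD(\hat P\|Q)\le\log G(b)$. Hence $e^Z\le\max G$, which proves (5) for $\ell=1$.

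**Induction step.** Let $g(x_1)=\int f(x_1,\cdot)\,d(P_2\otimes\dots\otimes P_\ell)$. Fix the sample of the first base-arm, and fix any $Q_1$ with $\int g\,dQ_1>u$.

The function $f'=\int f(x_1,\cdot)\,Q_1(dx_1)$ of the remaining base-arms has true mean greater than $u$. If $Z'$ is its statistic, then $Z\le n_1D(\hat P_1\|Q_1)+Z'$. The remaining samples are independent of the first, so the induction hypothesis gives
$$\mathbb E[e^Z\mid\text{first sample}]\le e^{n_1D(\hat P_1\|Q_1)}\prod_{i\ge2}(n_i+1).$$
The left side does not depend on $Q_1$. We take the infimum over $Q_1$ and then the expectation. The case of one base-arm, applied to $g$, now gives (5). ∎

## Appendix D. Proof of Proposition 4

At most $L=\lfloor\log T\rfloor+1$ epochs begin by time $T$. Each action has at most $k_L$ pilot plays and at most $LW_L$ exploration plays.

**Step 1: the bound (3).** Fix an optimal action $*$. Say that epoch $r$ *fails* if $U_*(\hat P_n,n/\beta_r(n))<\mu^*$ for some $n$. By Proposition 3, this has probability at most
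$$e^{-r}r^{-2}\sum_n\prod_{i\in\mathcal K_*}(n_i+1)^{-2}\le e^{-r}r^{-2}.$$
The expected number of exploitation steps in failed epochs is thus at most $\sum_r2r^{-2}<4$. In all other epochs, every exploited action has $B_j\ge\mu^*$.

For $j\in\mathcal U$, let $\tilde T_j$ count the exploitation steps up to time $T$ at which $j$ is played with $B_j\ge\mu^*$. At the $s$th such step, each base-arm in $\mathcal K_j$ has at least $s$ observations, counting one from the pilot. Take $n=s\mathbf 1$ in the definition of $B_j$. Lemma 8(a) gives
$$\mu^*\le\mu_j(\hat P_s)+\sqrt{\bar\beta/(2s)},\qquad\bar\beta=L+2\log L+3\lambda\log(T+1).$$
Consequently,
$$\tilde T_j\le\frac{2\bar\beta}{\Delta_j^2}+\Gamma_j,\qquad\Gamma_j=\#\{s:\mu_j(\hat P_s)\ge\mu_j+\Delta_j/2\}.\tag{6}$$
By (F3), $\mathbb E[\Gamma_j]\le\sum_{s\ge1}e^{-s\Delta_j^2/(2\lambda)}\le2\lambda/\Delta_j^2$. Adding these contributions proves (3).

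From now on $P$ is fixed, and we omit it from $U_j^\sharp$.

**Step 2: the cost of exploration.** Let $w^\circ$ solve (2), and fix $\eta>0$. In epoch $r$, define a comparison vector $w'$. For $j\in\mathcal U$, round $w_j^\circ+\eta$ up to a multiple of $1/W_r$. For $j\in\mathcal O$, put $w_j'=W_r$. This vector belongs to the planning grid for large $r$.

As $r\to\infty$, $Aw'$ converges in $[0,\infty]^N$ to a vector that is at least $Aw^\circ+\eta\mathbf 1$. By Proposition 1(c,d), there is an $\epsilon>0$ such that $U_j^\sharp(Aw')\le\mu^*-2\epsilon$ for all $j\in\mathcal U$ and all large $r$.

By Proposition 1(b) and (F3), except with probability $Ce^{-ck_r}$,
$$U_j(\hat P,Aw')\le\mu^*-\epsilon\le\mu^*(\hat P)\qquad\text{for all }j\in\mathcal U.$$
The planning constraints for $j\in\mathcal O$ hold by Lemma 8(a), because $(Aw')_i\ge W_r$ on $\mathcal K_j$. So $w'$ is feasible outside the exceptional event. Writing $e_r=\max_j|\Delta_j(\hat P)-\Delta_j|$, we then have
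$$\sum_j\Delta_jw_j^{(r)}\le c^\sharp+K\eta+K/W_r+2KW_re_r.$$

The left side never exceeds $KW_r$, and $\mathbb E[e_r]=O(k_r^{-1/2})$ by (F3). Since $\eta$ is arbitrary, the expectation of the left side has upper limit at most $c^\sharp$. Summing over $r\le L$ shows that exploration costs at most $c^\sharp L+o(L)$.

**Step 3: the cost of exploitation.** It remains to show that $\mathbb E[\tilde T_j]=o(L)$ for each $j\in\mathcal U$. Fix $\eta\in(0,1)$. There is an $\epsilon>0$ such that, for all $m$,
$$U_j^\sharp(m)\le\mu^*+\epsilon\quad\Longrightarrow\quad U_j^\sharp\big(m+\tfrac\eta4\mathbf 1\big)<\mu^*-\epsilon.\tag{7}$$
Otherwise, compactness and continuity would produce a point that violates Proposition 1(d).

Call epoch $s$ *accurate* if $U_j^\sharp(Aw^{(s)})\le\mu^*+\epsilon$. By the planning constraint and Proposition 1(a), this has probability tending to one as $s\to\infty$. Put $\theta=\eta\Delta_j^2/4$. As $T\to\infty$, the following two events have probability tending to one:

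1. At most $\theta L$ of the first $L$ epochs are inaccurate.
2. $U_j(\hat P_n,m)\le U_j^\sharp(m)+\epsilon$ for all $m$ and all $n$ with $\eta L\le n_i\le L^2$.

The first follows from Markov's inequality. The second follows from Proposition 1(b) and a union bound over at most $L^{2\lambda}$ vectors.

Suppose both events hold. Consider an exploitation step in an epoch $r\le L$, after $j$ has been exploited $\lceil\eta L\rceil$ times. Each base-arm $i\in\mathcal K_j$ has at least
$$n_i=\Big\lceil\sum_{s\le r}(Aw^{(s)})_i\Big\rceil+\lceil\eta L\rceil$$
observations. For large $T$, we have $n_i\le L^2$ and $\beta_r(n)\le r+\theta L$.

Let $I$ be the set of accurate epochs $s\le r$, and put $b=|I|+2\theta L$. Then $\beta_r(n)\le b\le2L$. On the coordinates in $\mathcal K_j$, this gives
$$\frac n{\beta_r(n)}\ \ge\ \frac1b\Big(\sum_{s\in I}Aw^{(s)}+2\theta L\,\Delta_j^{-2}\mathbf 1\Big)+\frac\eta4\mathbf 1.$$

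The first term on the right is a convex combination of the vectors $Aw^{(s)}$, $s\in I$, and $\Delta_j^{-2}\mathbf 1$. At each of these vectors $U_j^\sharp\le\mu^*+\epsilon$; for the last one this is Proposition 1(c). Quasi-convexity, monotonicity, (7) and the second event now give $B_j<\mu^*$.

Hence $\tilde T_j\le\lceil\eta L\rceil$ when both events hold. Using (6) on the complement, we obtain
$$\mathbb E[\tilde T_j]\le\lceil\eta L\rceil+o(1)\cdot\frac{2\bar\beta}{\Delta_j^2}+\mathbb E[\Gamma_j]=\eta L+o(L).$$
Since $\eta$ is arbitrary, the proof is complete. ∎

## Appendix E. Proof of Proposition 6

By Proposition 1 and continuity, it suffices to show that $U^\sharp(P,m)\le U(P,m)$ for finite $m$. Fix $\delta\in(0,1)$, and let $C$ be the constant of Lemma 9. Fix $\epsilon>0$ and take the partitions of Assumption 1.

Write $\hat P=\hat P_k$. Almost surely, null cells contain no observations, and $\hat P_i(B)/P_i(B)\to1$ for the other cells. The sums below run over these other cells.

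Let $Q$ be feasible for $(\hat P,m)$, and apply Lemma 9 to obtain $\tilde Q_i=h_i\hat P_i+\nu_i$. Let $\bar h_B\in[\delta,C]$ be the $\hat P_i$-average of $h_i$ on the cell $B$. Define the distribution
$$Q_i'=\sum_B\bar h_B\,\hat P_i(B)\,P_i(\cdot\mid B)+\nu_i.$$
By (F2) and Jensen's inequality, uniformly in $Q$,
$$D(P_i\|Q_i')\le-\sum_B\hat P_i(B)\log\bar h_B+o(1)\le-\int\log h_i\,d\hat P_i+o(1).$$
Thus $Q'$ is feasible for $(P,m)$ when $k$ is large.

For large $k$, passing from $\tilde Q_i$ to $Q_i'$ moves mass at most $2CP_i(B)$ within each cell $B$. The integral of any $i$-section therefore changes by at most $2C\epsilon$. Replacing the coordinates one at a time gives
$$U(\hat P_k,m)\le U(P,m)+\ell\delta+2\ell C\epsilon.$$
We let $k\to\infty$, then $\epsilon\to0$, and finally $\delta\to0$.

It remains to give partitions for the four kinds of reward.

1. Use the preimages of short intervals under the $i$th summand.
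2. Use intervals that are single points or have mass at most $\epsilon$. The oscillations of a monotone section over these intervals sum to at most 1.
3. Use cells of small diameter, and apply uniform continuity.
4. Use finitely many singletons of total mass at least $1-\epsilon$, and one further cell for the rest. ∎

## Appendix F. Proof of Proposition 7

**The constants.** Action $0$ is optimal, so we may take $m_0=\infty$. Alternatives then keep the distribution of $X_0$.

If $H$ is finite, each fixed infinite set is contained in $X_0$ with probability zero. Hence $U_j(P^H,m)=0$ for all $j\ge1$, and $c^{\rm GL}(P^H)=0$.

Now replace the law of $X_0$ by any law under which, almost surely, $X_0\ne\mathbb N$ and $X_0$ contains a fixed infinite set $x$. Since $D(P_j\|Q_j)=-\log Q_j(\{\mathbb N\})$, the best alternative keeps mass $e^{-1/m_j}$ at $\mathbb N$ and puts the rest at $x$. The index is then
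$$1-e^{-1/m_j}.\tag{8}$$
This is at most $1/2$ exactly when $m_j\ge1/\log2$. All suboptimal gaps are $1/2$, so the corresponding program has value $c_0=\gamma^*/(2\log2)$.

Formula (8) applies almost surely to $\hat P_k$, with $x$ the intersection of the $k$ observed offers. This gives $c^\sharp(P^H)=c_0$. It also applies to $P^H$ when both $H$ and its complement are infinite. For such $H$, therefore, $c^{\rm GL}(P^H)=c_0$.

**Uniformly good policies.** We use a nested construction in the spirit of the indiscernibility arguments of Dembo and Peres (1994). Write $R_H$ for $R_{P^H}$. Suppose that $\liminf_TR_H(T)/\log T<c<c_0$ for all finite $H$.

Start with $H_1=\emptyset$ and $T_0=1$. Given $H_k$, let $T_k$ be the least $T>T_{k-1}$ with $R_H(T)\le c\log T$ for $H=H_k$. Choose $a_k$ uniformly among the first $J_k=4^kT_k^22^{T_k}$ positive even integers that exceed every element of $H_k$. Put $H_{k+1}=H_k\cup\{a_k\}$. Note that $H_k$ determines all earlier choices. The union $H_\infty$ is infinite and has infinite complement.

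Let $\pi_T^H$ be the law of $T$ independent offers under $P^H$. For $a\notin H_k$, the density of $\pi_T^{H_k\cup\{a\}}$ with respect to $\pi_T^{H_k}$ is $2^T$ times the indicator that all $T$ offers contain $a$. These densities are independent for different $a$, with mean 1 and variance at most $2^T$. So for $T\le T_k$,
$${\rm TV}\big(\mathbb E[\pi_T^{H_{k+1}}\mid H_k],\ \pi_T^{H_k}\big)\le\sqrt{2^{T_k}/J_k}=2^{-k}/T_k.$$

Summing these bounds over later stages gives, for every $l\ge k$,
$${\rm TV}\big(\mathbb E[\pi_{T_k}^{H_l}\mid H_k],\ \pi_{T_k}^{H_k}\big)\le1/T_k.$$
The same bound holds for $l=\infty$. Indeed, the measures converge on events that involve finitely many features, and total variation is the supremum over such events.

The other base-arms are deterministic, so $R_H(T)$ is the $\pi_T^H$-integral of a fixed function with values in $[0,T]$. Thus
$$\mathbb E[R_{H_\infty}(T_k)\mid H_k]\le c\log T_k+1.$$
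By Fatou's lemma, some realization satisfies $\liminf_kR_{H_\infty}(T_k)/\log T_k\le c$. This contradicts the Graves–Lai bound $c_0$ for that instance. That bound holds for every uniformly good policy, by the argument of Appendix B with $U_j$ in place of $U_j^\sharp$, with $P'=P$, and with a fixed $Q$. ∎

## Appendix G. Supplementary Material

**Lemma 8.**

*(a) $U(P,\cdot)$ is nonincreasing, quasi-convex on finite vectors, and at most $\mu(P)+(2\min_im_i)^{-1/2}$.*

*(b) The functions $U(P,\cdot)$, as $P$ ranges over all instances, are equicontinuous on $[0,\infty]^\ell$.*

*(c) For each $m$, $\eta>0$ and $\Delta\in(0,1]$, there is an $\epsilon>0$ such that, for every $P$,*
$$U(P,m+\eta\mathbf 1)>\mu(P)+\Delta\quad\Longrightarrow\quad U(P,m)\ge U(P,m+\eta\mathbf 1)+\epsilon.$$

*Proof.* (a) Monotonicity is immediate, and the upper bound follows from (F1). An instance that is feasible for a convex combination of weight vectors is feasible for at least one of them. This gives quasi-convexity.

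(b) Let $m\wedge M$ denote coordinatewise truncation at $M$. Given $Q$ feasible for $(P,m\wedge M)$, reset $Q_i$ to $P_i$ whenever $m_i>M$. The result is feasible for $(P,m)$, and the reset coordinates had total divergence at most $1/M$. By (F1),
$$0\le U(P,m\wedge M)-U(P,m)\le(2M)^{-1/2}.$$

Next, let $Q$ be feasible for $(P,m)$, and put $\tilde Q_i=(1-\delta)Q_i+\delta P_i$. By convexity and (F2),
$$D(P_i\|\tilde Q_i)\le\min\{(1-\delta)D(P_i\|Q_i),\ \log(1/\delta)\}.$$
If $\ell\eta\log(1/\delta)\le\delta$, then $\tilde Q$ is feasible for $(P,m+\eta\mathbf 1)$. Hence $U(P,m+\eta\mathbf 1)\ge U(P,m)-\ell\delta$.

Together, these bounds give $|U(P,m)-U(P,m')|\le(2M)^{-1/2}+\ell\delta$ whenever $\|m\wedge M-m'\wedge M\|_\infty\le\eta$.

(c) Take $Q$ feasible for $(P,m+\eta\mathbf 1)$ with $\mu(Q)>\mu(P)+\Delta$. Write $D_i=D(P_i\|Q_i)$, so that $D_i\le1/\eta$. By (F1), $\sum_iD_i\ge2\Delta^2$, and therefore
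$$\sum_im_iD_i\le1-2\eta\Delta^2.\tag{9}$$

Let $\rho_i=dP_i/dQ_i$. Since $x\log x\ge-1$, we have $\int\log^+\rho_i\,dP_i\le1/\eta+1$. By Markov's inequality, there is a $C>1$, depending only on $\eta,\Delta,\ell$, such that $P_i(\rho_i>C)\le\Delta/(2\ell)$.

Put $P_i'=P_i(\cdot\mid\rho_i\le C)$. Then $P_i'\le2CQ_i$, and $\mu(P')\le\mu(Q)-\Delta/2$ by (F1). For $t\in\mathbb R^\ell$, define
$$Q_i^t=Q_i+t_i(P_i'-Q_i).$$
If $|t_i|\le\tau<1/(2C)$, then $Q_i^t\ge(1-2C\tau)Q_i$. So $Q_i^t$ is a distribution, and $D(P_i\|Q_i^t)\le D_i-\log(1-2C\tau)$. If $m_i=\infty$, then $Q_i^t=Q_i=P_i$.

By (9), there is thus a $\tau>0$, depending only on $m,\eta,\Delta,\ell$, such that $Q^t$ is feasible for $(P,m)$ throughout $[-\tau,\tau]^\ell$.

The function $p(t)=\mu(Q^t)-\mu(Q)$ has the form $\sum_{S\ne\emptyset}a_S\prod_{i\in S}t_i$. Since $p(\mathbf 1)\le-\Delta/2$, some coefficient satisfies $|a_S|\ge\Delta2^{-\ell-1}$. For a uniformly random sign vector $\sigma$,
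$$\mathbb E[p(\tau\sigma)]=0,\qquad\mathbb E|p(\tau\sigma)|\ge\Big|\mathbb E\Big[p(\tau\sigma)\prod_{i\in S}\sigma_i\Big]\Big|\ge|a_S|\tau^\ell.$$
Hence $p(\tau\sigma)\ge\epsilon:=\Delta\tau^\ell2^{-\ell-2}$ for some $\sigma$. Taking the supremum over $Q$ proves (c). ∎

**Lemma 9.** *For finite $m$ and $\delta\in(0,1)$, there is a $C\ge1$ with the following property. If $Q$ is feasible for $(P,m)$, there are Borel functions $h_i:\mathcal X_i\to[\delta,C]$ and nonnegative measures $\nu_i$ such that each $\tilde Q_i=h_iP_i+\nu_i$ is a distribution and*
$$\mu(\tilde Q)\ge\mu(Q)-\ell\delta,\qquad-\sum_im_i\int\log h_i\,dP_i\le1-\delta/2.$$

*Proof.* Let $\tilde Q_i=(1-\delta)Q_i+\delta P_i$. The first inequality follows from (F1).

Let $g_i\ge\delta$ be the $P_i$-density of the absolutely continuous part of $\tilde Q_i$. Put $h_i=\min(g_i,C)$ and $\nu_i=\tilde Q_i-h_iP_i$. Since $\log^+x\le x$ and $\int g_i\,dP_i\le1$,
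$$-\int\log h_i\,dP_i\le D(P_i\|\tilde Q_i)+1/C.$$
By convexity, $\sum_im_iD(P_i\|\tilde Q_i)\le1-\delta$. It suffices to take $C=1+2\sum_im_i/\delta$. ∎

**Lemma 10.** *Let $g$ be a $[0,1]$-valued function of $k$ observations from each of $\ell$ base-arms, and let $v(P)=\mathbb E_P[g]$. For each $\epsilon>0$ there are $c,C>0$ such that, for all $n$,*
$$\mathbb P\big[|v(\hat P_n)-v(P)|>\epsilon\big]\le Ce^{-c\min_in_i}.$$

*Proof.* The variable $v(\hat P_n)$ is the average of $g$ over all ordered choices, with repetition, of $k$ observations from each sample. Choices without repetition have mean $v(P)$, and the other choices form a fraction at most $\ell k^2/\min_in_i$. Changing one observation of base-arm $i$ changes the average by at most $k/n_i$. The claim follows from (F3). ∎
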